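# On Completing a Prior to Uniform Consistency, for Stationary Sequences over a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of letters from a finite alphabet is modelled as stationary and ergodic. A prior is called uniformly consistent if its posterior settles near the observed pattern frequencies, uniformly over all sample sequences. We determine which priors can be made uniformly consistent by mixing in more mass. The condition is that, under the prior, the number of jumps of any given size made by the frequencies along nested intervals has all exponential moments. An arbitrarily small amount of mass then suffices. Exponential bounds for all sequences can be obtained in this way if and only if they already hold on average. Dirichlet priors on Markov chains fail both tests, although they are total variation limits of priors with exponential bounds.

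## 1. Introduction

The subject here is Bayesian learning from dependent data, when no sample sequence may be set aside as exceptional. For independent throws of a die, Diaconis and Freedman (1988) showed that a prior which charges every open set has its posterior near the observed frequencies, with exponentially growing odds, whatever the data. A Bayesian who does not assume independence has more to learn: the frequencies of pairs, of triples, and so on. Which beliefs about dependence are compatible with learning these on every sequence?

A lower bound on prior mass does not settle the matter. Give the transition matrix of a two-state Markov chain the uniform prior. This prior is not uniformly consistent, and neither is any prior which contains it with positive weight. It is too little surprised by a long run of 0's followed by a long run of 1's.

So we start with an arbitrary prior $\nu$ on the stationary ergodic laws over a finite alphabet, and ask whether $\nu$ can be *completed*. That is, can a second prior be mixed in so that the mixture is uniformly consistent? There are two answers, according to the speed required.

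For uniform consistency alone, follow the frequencies along growing intervals about the origin. Count the jumps larger than $h$, choosing the intervals to make the count as large as possible. Completion is possible exactly when, for every $h$, this count has all exponential moments under $\nu$.

For exponential odds, completion is possible exactly when the law of large numbers holds at an exponential rate under $\nu$. Thus a bound which holds on average can always be turned into a bound for every sequence, with different constants. In both cases the added mass can be as small as we please. If $\nu$ is carried by independent trials, the Diaconis–Freedman exponent for single letters can be kept, up to a factor $1-\epsilon$.

These are existence theorems. The added mass sits on periodic sequences and on the fair die, and we make no claim that it is convenient for computation.

Section 2 states the theorems, and section 3 describes the idea. Necessity is proved in section 4. The construction is in section 5, and the estimates for it are in sections 6 and 7. Section 8 has examples.

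**History.** Doob (1949) proved consistency for prior-almost all data; Al-Najjar and Shmaya (2014) study prediction for stationary sequences in that spirit. Almost sure results under dependence, with conditions on the model and prior, are given by Shalizi (2009), von Rohrscheidt (2017), and McGoff, Mukherjee and Nobel (2019). The closest work on all sample sequences is by Fudenberg, Lanzani and Strack (2023). They extend the Diaconis–Freedman inequality to priors without full support and to Markov models, with concentration measured by relative entropy. For a slowly mixing chain, a good fit in that sense need not control the stationary probabilities. We know of no earlier description of the priors which can be completed.

Exponential bounds on the number of fluctuations of ergodic averages, along a fixed family of intervals, are in Kalikow and Weiss (1999) and Hochman (2009). Our necessity proof follows the stopping argument of John and Nirenberg (1961). Summing successive corrections to get a dominating measure is an idea familiar from Rubio de Francia (1984). Lemma (4.4) is Maurey's sampling argument (Pisier, 1981).

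## 2. The theorems

Let $A$ be a finite alphabet containing the letters 0 and 1. A *word* $x$ is a finite nonempty string, of length $|x|$. A *law* is a stationary ergodic probability $Q$ on $A^{\mathbb Z}$, and $Q(x)$ is the chance of seeing $x$ at a given place. A *prior* is a Borel probability on the laws.

Define vectors $T(x)$ and $T(Q)$, indexed by words $w$:

$$T(x)_w=2^{-|w|}\,\frac{\text{number of occurrences of }w\text{ in }x}{|x|},\qquad T(Q)_w=2^{-|w|}Q(w).$$

Let $d(x,Q)=\|T(x)-T(Q)\|$, in the Hilbert norm. This distance is small when the frequencies of short patterns in $x$ are close to their probabilities under $Q$, and conversely.

For a finite measure $\mu$ on the laws, let

$$\mu(x,\mathcal B)=\int_{\mathcal B}Q(x)\,\mu(dQ),\qquad \mu(x)=\int Q(x)\,\mu(dQ).$$

The posterior is $\mu(\mathcal B\mid x)=\mu(x,\mathcal B)/\mu(x)$.

(2.1) **Definition.** A prior $\mu$ is *uniformly consistent* if $\mu(x)>0$ for all $x$ and, for every $h>0$,

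$$\max_{|x|=n}\ \mu\{Q: d(x,Q)>h\mid x\}\to0 .$$

It is *exponentially consistent* if, in addition, this maximum is at most $ae^{-bn}$, where $a,b>0$ may depend on $h$.

Say $\nu$ is a *component* of the prior $\mu$ if $\mu\ge c\nu$ for some $c>0$. Say $\mu$ is an *$\epsilon$-completion* of $\nu$ if $\mu\ge(1-\epsilon)\nu$; throughout, $0<\epsilon<1$.

Write $P_\nu$ and $E_\nu$ for probability and expectation when $Q$ is drawn from $\nu$ and then $\omega$ is drawn from $Q$. Intervals are finite intervals of integers, and $\omega_I$ is the word which $\omega$ shows on $I$.

(2.2) **Definition.** Given intervals $0\in I_0\subset I_1\subset\dots\subset I_m$, an *$h$-jump* is an index $i$ with $\|T(\omega_{I_i})-T(\omega_{I_{i-1}})\|>h$. Let $N_h(\omega)$ be the supremum of the number of $h$-jumps, over all such nested sequences.

(2.3) **Theorem.** For any prior $\nu$, the following are equivalent.

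a) $\nu$ is a component of a uniformly consistent prior.

b) For every $\epsilon$, $\nu$ has a uniformly consistent $\epsilon$-completion.

c) $E_\nu\,\lambda^{N_h}<\infty$ for all $h>0$ and all $\lambda>1$.

(2.4) **Theorem.** For any prior $\nu$, the following are equivalent.

a) $\nu$ is a component of an exponentially consistent prior.

b) For every $\epsilon$, $\nu$ has an exponentially consistent $\epsilon$-completion.

c) For every $h>0$ there are $a,b>0$ with $P_\nu\{d(\omega_{[1,n]},Q)>h\}\le ae^{-bn}$ for all $n$.

If mass may be removed as well as added, the conditions apply to one law at a time.

(2.5) **Corollary.** A prior $\nu$ is a total variation limit of uniformly consistent priors if and only if, for $\nu$-almost all $Q$, the point mass at $Q$ satisfies (2.3c). The same holds for exponentially consistent priors and (2.4c).

For $0<h<1/2$, the Diaconis–Freedman exponent is

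$$g(h)=\inf\Big\{p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}:\ |p-\theta|\ge h\Big\}.$$

They show in their section 5 that the infimum is attained at an interior point which moves smoothly with $h$. So $g$ is continuous. Taking $p=0$ shows $g<1$. Let $\mathcal B(x,h)$ be the set of laws under which some letter has a probability differing by $h$ or more from its frequency in $x$.

(2.6) **Theorem.** Suppose $\nu$ is carried by laws of independent trials. For every $\epsilon$, there is an exponentially consistent $\epsilon$-completion $\mu$, with constants $C(h)$, such that

$$\mu(\mathcal B(x,h)\mid x)\le C(h)\,e^{-|x|(1-\epsilon)g(h)}\qquad\text{for all }x\text{ and }0<h<1/2 .$$

If $\nu$ charges every nonempty open subset of the simplex, no prior having $\nu$ as a component satisfies such a bound with an exponent larger than $g(h)$.

## 3. Heuristics

Suppose a law in the prior produces a word $x$ whose frequencies it gets wrong. To outvote it, make up a new sequence. Keep $x$, and surround it with filler having the same frequencies as $x$. Give the new sequence much more weight than the offending occurrence had.

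The new sequence has offending words of its own, for instance half of $x$ followed by some filler. These must be outvoted in turn. The result is a tree of repairs, whose weights grow with depth. The problem is to show that the total weight is small.

Each repair lowers the sum of squares of the local frequencies about their mean. So the words along a branch shrink geometrically, and a word of length $n$ starts branches of depth $O(\log n)$. With some care about constants, that handles (2.4).

For (2.3) the depth must be bounded without reference to $n$. An abrupt join between word and filler is visible at all smaller scales, and could keep a branch going. So the join is made gradual. Then the disturbances caused by the repairs die out in a bounded number of steps, and a branch can continue only by finding fresh jumps in the original data.

## 4. Frequencies, and the proofs of necessity

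All the vectors $T$ lie in the convex set of nonnegative $z$ with $\sum_{|w|=r}z_w\le2^{-r}$ for each $r$. This set has diameter less than 1. If $x$ is a subword of $y$, then $y$ has at most $|y|-|x|$ further subwords of each length. So

$$(4.1)\qquad \|T(x)-T(y)\|\le1-|x|/|y|.$$

In particular, an $h$-jump multiplies the length of the interval by at least $e^h$. Therefore:

(4.2) A nested sequence of intervals with lengths in $[s,s']$ has at most $h^{-1}\log(s'/s)$ $h$-jumps.

A join between two words is straddled by at most $r-1$ subwords of length $r$, and $\sum(r-1)^24^{-r}<1$. So, for words $y_1,\dots,y_m$ of common length $\ell$,

$$(4.3)\qquad \Big\|T(y_1\cdots y_m)-\frac1m\sum_iT(y_i)\Big\|\le\frac1\ell .$$

(4.4) **Lemma.** Let $\ell$ be a perfect square, and let $\mathcal C$ be the convex hull of $\{T(y):|y|=\ell\}$. Each point of $\mathcal C$ is within $3\ell^{-1/4}$ of some $T(y)$ with $|y|=\ell$.

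Proof. Let $m=\sqrt\ell$. By (4.3), the point is within $1/m$ of $E\,T(Z)$, for some random word $Z$ of length $m$. The average of $m$ independent copies of $T(Z)$ has variance at most $1/m$, so some realization is within $m^{-1/2}$ of $E\,T(Z)$. Concatenate these words and use (4.3) again. □

### Necessity

In both theorems, b) implies a). If $\mu\ge c\nu$, then $P_\nu\le P_\mu/c$. So, to get c) from a), it is enough to prove c) for the consistent prior $\mu$. For (2.4), just average the posterior bound over $x$.

For (2.3), fix $0<h<1$ and $\gamma>0$, and abbreviate $T_I=T(\omega_I)$. We claim there is an $n_0$ such that, for all intervals $Y\ni0$ with $|Y|\ge n_0$,

$$(4.5)\qquad P_\mu\{\|T_I-T_Y\|>h/4\text{ for some interval }I\supset Y\mid\omega_Y\}\le\gamma .$$

Let $K=\lceil32/h\rceil$. For integers $1\le a,b\le K$, the intervals $[-a2^i,b2^i]$, $i\ge0$, form an increasing chain. Given $I\ni0$ with $|I|\ge K$, take $|I|/K\le2^i<2|I|/K$ and round the ends of $I$ outward. This gives a member $I'\supset I$ of one of the chains, with $\|T_{I'}-T_I\|\le h/8$ by (4.1).

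Let $\beta$ be small. By uniform consistency and stationarity, there is an $n_0\ge K$ such that

$$P_\mu\{\|T_I-T(Q)\|>h/16\mid\omega_I\}\le\beta\qquad\text{for }|I|\ge n_0 .$$

Along one chain, stop at the first $I\supset Y$ with $\|T_I-T_Y\|>h/8$. Stopping at $I$ is determined by $\omega_I$. Given $\omega_I$, there is then chance at least $1-\beta$ that $\|T_Y-T(Q)\|>h/16$. So the chance of ever stopping, given $\omega_Y$, is at most $\beta/(1-\beta)$. Adding over the $K^2$ chains proves (4.5).

Let $Y(n)=[-n,n]$ and $\tau_0=n_0$. Let $\tau_{r+1}$ be the least $n>\tau_r$ such that $\|T_I-T_{Y(\tau_r)}\|>h/4$ for some $I$ between $Y(\tau_r)$ and $Y(n)$. By (4.5), $P_\mu\{\tau_r<\infty\}\le\gamma^r$.

The *radius* of $I\ni0$ is the least $n$ with $I\subset Y(n)$. Suppose the radius is in $[12\tau_r/h,\tau_{r+1})$. Comparing $I$ with $I\cup Y(\tau_r)$ shows $\|T_I-T_{Y(\tau_r)}\|\le h/2$, so there is no $h$-jump between two such intervals. For radii in $[\tau_r,12\tau_r/h)$, the number of jumps is bounded by (4.2). A nested sequence leaves each range of radii at most once. Thus

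$$N_h\le2n_0+1+C\cdot\#\{r:\tau_r<\infty\},$$

where $C$ depends only on $h$. Since $\gamma$ was arbitrary, (2.3c) follows. □

## 5. The tree of repairs

It remains to get b) from c). The fair die satisfies (2.4c), and hence (2.3c); see (8.1). After mixing in a little of it, we may assume that $\nu(x)>0$ for all $x$.

Fix $0<\delta\le1/8$, a perfect square $\ell$ with $3\ell^{-1/4}\le\delta$, and positive integers $n_1$ and $L$. Words of length $\ell$ will be called *units*. Write $\bar f(I)$ for the average of a function $f$ over $I$.

### Nodes and cuts

A *node* consists of a profile $f:\mathbb Z\to\mathcal C$, a centre $p$, and units $y(t)$, $t\in\mathbb Z$, with $\|T(y(t))-f(t)\|\le\delta$. To make the *root*, draw $(Q,\omega)$ from $P_\nu$ and divide $\omega$ into consecutive units $y_0(t)$. Put $f_0(t)=T(y_0(t))$ and $p_0=T(Q)$.

An interval $J$ has a *hard* cutoff $\chi=1_J$ and a *soft* cutoff

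$$\chi(t)=\Big(1-\frac{\operatorname{dist}(t,J)}{\delta|J|}\Big)^+ .$$

In both cases $|J|\le\sum\chi\le(1+\delta)|J|$, and the support has at most $2|J|$ points. To *cut* a node along $J$, put

$$(5.1)\qquad p'=\frac{\sum\chi f}{\sum\chi},\qquad f'=\chi f+(1-\chi)p' .$$

On $J$, keep the old units. Off $J$, let $y'(t)$ be the first unit in alphabetical order with $\|T(y'(t))-f'(t)\|\le\delta$; there is one by (4.4). Call $J$ *eligible* if $\|p'-p\|>\delta$. At the root, require also that $J\subset[-L,2L]$ and $\ell|J|\ge n_1$.

Consider successive eligible cuts $J_1,\dots,J_k$, starting from the root, with cutoffs $\chi_j$, profiles $f_j$ and centres $p_j$. Let $s_j=|J_j|$ and $d_j=\|p_j-p_{j-1}\|$. Let $H_i$ be the smallest interval containing the supports of $\chi_i,\dots,\chi_k$. Put $\Lambda=6/\delta^2$ and $\theta=1-1/\Lambda$.

(5.2) **Lemma.** For $1\le i\le k$:

a) $\sum_{j>i}s_jd_j^2\le2s_i$.

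b) $|H_i|\le\Lambda s_i$.

c) $s_j\le\Lambda\theta^{j-i}s_i$ for $j\ge i$.

d) $\sum_{j\le i}1/s_j\le\Lambda^2/s_i$.

Proof. Claim a). Let $V_j=\sum_t\|f_j(t)-p_j\|^2$, so $V_j\le2s_j$. For $j\ge2$,

$$V_j\le\sum\chi_j\|f_{j-1}-p_j\|^2=\sum\chi_j\|f_{j-1}-p_{j-1}\|^2-d_j^2\sum\chi_j\le V_{j-1}-s_jd_j^2 .$$

Claim b). By a), $\sum_{j\ge i}s_j\le3s_i/\delta^2$. The supports of $\chi_j$ and $\chi_{j+1}$ meet, for otherwise $p_{j+1}=p_j$.

Claim c). The term $s_i$ is at least $1/\Lambda$ of the sum $\sum_{j\ge i}s_j$. So these sums fall by a factor $\theta$ at each step.

Claim d) follows from c). □

There will be two trees. In the *hard tree*, the children of a node are its hard cuts along all eligible intervals.

For the *soft tree*, let $K=\lceil4/\delta\rceil+2$. A *grid interval* has the form $[a2^j,b2^j)$, with integers $j\ge0$ and $0<b-a\le K$. The children of a node are its soft cuts along the eligible grid intervals which are maximal under inclusion. By (5.2), both trees are finite, and the lengths of their intervals are bounded in terms of $L$ and $\delta$.

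(5.3) **Lemma.** Suppose $\|\bar f(I)-p\|>3\delta$ at some node. At the root, suppose also that $I\subset[1,L]$ and $\ell|I|\ge n_1$. Then $I$ is contained in the interval of a child. In the hard tree, that interval can be $I$ itself.

Proof. Only the soft case needs argument. There is a grid interval $J\supset I$ with $|J|\le(1+\delta)|I|$. Indeed, if $\delta|I|<2$, take $J=I$. Otherwise, round $I$ outward to multiples of the largest $2^j\le\delta|I|/2$. The centre $p'$ for $J$ gives weight at least $(1+\delta)^{-2}\ge1-2\delta$ to $\bar f(I)$. So $J$ is eligible, and it lies in a maximal eligible grid interval. □

### The patch

Let $u$ be a node other than the root, cut along $J_u$. Extend the support of its cutoff by $\lceil2|J_u|/\delta\rceil$ points on each side, to get an interval $W_u$. Repeat the units $y(t)$, $t\in W_u$, periodically, and choose the phase at random. This defines a law $Q_u$. At the root, put $Q_u=Q$.

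Each child will be given a *factor*, at least 1. The weight $w(u)$ is the product of the factors from the root down to $u$. The *patch* is the measure

$$(5.4)\qquad\rho(\mathcal B)=\frac2L\,E_\nu\sum_{u\ne\text{root}}w(u)\,|W_u|\,1\{Q_u\in\mathcal B\}.$$

It is carried by finitely many periodic laws.

Fix a word $x$ of length $n\ge2\ell/\delta$, and a Borel set $\mathcal B$ of laws $Q'$ with $d(x,Q')>8\delta$. An *offence* is an occurrence of $x$ at a node $u$ with $Q_u\in\mathcal B$. At a node other than the root, we count the occurrences which start in one period. At the root, we count those inside units $1,\dots,L$, and only if $n_1\le n\le L$.

(5.5) **Lemma.** Each offence can be assigned a child of its node, called its *witness*, so that the following hold.

a) In the hard tree, the witness is cut along an interval $J$ with $\ell|J|\ge n$, and its displacement $p'-p$ is within $5\delta$ of $T(x)-T(Q_u)$.

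b) If all the witnesses have factors at least $F$, then

$$\rho(x,\mathcal B)+1\{n_1\le n\le L\}\,\nu(x,\mathcal B)\le\rho(x)/F .$$

Proof. By (4.1) and (4.3), $T(x)$ is within $3\delta$ of the average of the profile over the units which the occurrence meets. Away from the root, the profile averages exactly to the centre $p$ over $W_u$. So $\|T(Q_u)-p\|\le2\delta$, and this holds at the root too.

An offence cannot run from one period into the next. If it did, its units would split into pieces, each containing an end of $W_u$. Such a piece either misses the support of the cutoff, or has length at least $2|J_u|/\delta$. Either way, its profile average is within $\delta$ of $p$. This would give $d(x,Q_u)\le6\delta$.

So the units of an offence form an interval $I$, and $\bar f(I)-p$ is within $5\delta$ of $T(x)-T(Q_u)$. Now (5.3) supplies the witness, and a) holds.

The witness keeps the units on $I$, so $x$ occurs in its period, at the same place. Distinct offences give distinct pairs (child, place). Finally, $\ell|W_u|Q_u(x)$ is the number of occurrences per period. Thus $\rho(x)$ is $2/(L\ell)$ times the expected weighted number of occurrences away from the root, and $\rho(x,\mathcal B)$ is the same for offences. If $n_1\le n\le L$, the expected number of offences at the root is

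$$(L\ell-n+1)\,\nu(x,\mathcal B)\ge\tfrac12L\ell\,\nu(x,\mathcal B).$$

This proves b). □

### Putting patches together

Let $\delta_m=2^{-m}$ for $m\ge3$. Suppose that for each $m$ we have chosen $\ell_m$, a type of tree, and a rule for the factors, so that

(5.6) the mass of $\rho$ tends to 0 as $n_1\to\infty$, uniformly in $L$.

(5.7) **Lemma.** For every $\epsilon$ there is an $\epsilon$-completion $\mu$ with this property. Let $h>0$ and $8\delta_{m_0}\le h$. For all sufficiently long $x$, and all Borel $\mathcal B\subset\{Q:d(x,Q)>h\}$,

$$\mu(\mathcal B\mid x)\le1/F+e^{-|x|},$$

where $F$ is any lower bound for the factors of the witnesses in the trees with $m\ge m_0$.

Proof. Choose increasing integers $L_m\ge2\ell_m/\delta_m$ so that the $m$th patch, with $n_1=L_m$ and any $L$, has mass at most

$$\epsilon\,2^{-m}\min\{e^{-|x|}\nu(x):|x|\le2\ell_m/\delta_m\}.$$

Let $\rho_m$ be this patch with $L=L_{m+1}$. Normalize $\nu+\sum\rho_m$ to get $\mu$.

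Let $n=|x|$ be large. The patches with $m<m_0$ involve only finitely many periodic laws, so $\rho_m(x,\mathcal B)=0$ for them. The patches with $n<2\ell_m/\delta_m$ contribute at most $e^{-n}\nu(x)$ in all. For the remaining $m$, add the inequalities (5.5b). One of these has $L_m\le n\le L_{m+1}$, and so accounts for $\nu(x,\mathcal B)$. □

## 6. Soft cuts, and the proof of (2.3)

Use the soft tree, and give every child the factor $1/\delta$. Then $F=2^{m_0}$ in (5.7), and $m_0$ is arbitrary. So only (5.6) has to be proved. The main step is to show that a long branch forces jumps in the root profile.

(6.1) **Proposition.** There are an integer $M$ and an $\eta>0$, depending only on $\delta$, with this property. For any branch $J_1,\dots,J_k$ of the soft tree, and $1\le i\le k-M$, there is an interval $I$ with

$$H_{i+M}\subset I\subset H_i\qquad\text{and}\qquad\|\bar f_0(I)-\bar f_0(H_i)\|>\eta .$$

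Proof. Let $c=\delta^4/(1024\Lambda^2)$ and $\eta=c/(8\Lambda)$. Choose $M_0$ with $\Lambda^4\theta^{M_0}\le c\delta$. Choose an even $M$ with

$$M/2>M_0(\lceil2/c\rceil+1)\qquad\text{and}\qquad\Lambda^2\theta^{M/2}\le c/2 .$$

Suppose there is no such $I$, and put $a=\bar f_0(H_i)$.

*Step 1. The root profile can be replaced by a constant.* Let $i\le j\le i+M/2$, and let $Y\subset H_j$ be an interval. The part of $Y$ to the left of $H_{i+M}$ is the difference of two intervals lying between $H_{i+M}$ and $H_j$. So is the part to the right. By (5.2),

$$(6.2)\qquad\Big\|\sum_Y(f_0-a)\Big\|\le4\eta|H_j|+|H_{i+M}|\le cs_j .$$

Define $\tilde f_0\equiv a$ and $\tilde f_j=\chi_j\tilde f_{j-1}+(1-\chi_j)p_j$ for all $j\ge1$, using the original centres. Then $f_j-\tilde f_j=\chi_1\cdots\chi_j\,(f_0-a)$. The product of the cutoffs is log-concave, so its level sets are intervals in $H_j$. Let $\tilde p_j$ be the $\chi_j$-weighted mean of $\tilde f_{j-1}$. Integrating (6.2) over the level sets gives

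$$(6.3)\qquad\|\tilde p_j-p_j\|\le c\qquad\text{for }i\le j\le i+M/2 .$$

Also, the $j$th cut adds at most $1/(\delta s_j)$ to the Lipschitz constant. By (5.2d),

(6.4) $\tilde f_j$ has Lipschitz constant at most $\Lambda^2/(\delta s_j)$.

*Step 2. Each cut averages over a definite spread.* Let $i\le m<i+M/2$. Since $d_{m+1}>\delta$, (6.3) shows that $\|\tilde f_m-p_m\|>\delta/2$ somewhere. By (6.4), it exceeds $\delta/4$ at $\delta^2s_m/(4\Lambda^2)$ points or more. Hence

$$\sum\chi_m\|\tilde f_{m-1}-p_m\|^2\ge\sum\|\tilde f_m-p_m\|^2\ge16cs_m\ge8c\sum\chi_m .$$

By (6.3), the $\chi_m$-weighted variance of $\tilde f_{m-1}$ is at least $8c-c^2\ge6c$.

*Step 3. The range shrinks.* Suppose $j\ge i$ and $j+M_0<i+M/2$. Suppose $\tilde f_j(H_j)$ lies in the closed ball $B(q,r)$, with $r\le1$. We claim that for $j<m\le j+M_0$,

$$p_m\in B(q,r-2c)\qquad\text{and}\qquad\tilde f_m(H_j)\subset B(q,r).$$

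Indeed, if $\tilde f_{m-1}(H_j)\subset B(q,r)$, Step 2 gives $\|\tilde p_m-q\|^2\le r^2-6c$. So $\|\tilde p_m-q\|\le r-3c$, and in particular $r\ge3c$. Now (6.3) and convexity complete the induction.

Take $m=j+M_0$. By (6.4), (5.2) and the choice of $M_0$, all the values of $\tilde f_j$ on $H_m$ are within $c$ of one of them, say $z$. Move $q$ toward $z$ by the distance $\min\{3c/2,\|z-q\|\}$, to get $q'$. The ball $B(q',r-c/2)$ contains $\tilde f_j(H_m)$ and $p_{j+1},\dots,p_m$. By convexity, it contains $\tilde f_m(H_m)$.

So the radius drops by $c/2$ every $M_0$ steps. Starting from $j=i$ and $r=1$, it becomes negative before step $i+M/2$. This is a contradiction. □

The next lemma converts bounds on depth into bounds on mass. Until the end of its proof, $C$ denotes constants depending only on $\delta$.

(6.5) **Lemma.** Let $S_k$ be the sum of the lengths of the intervals at depth $k$ in the soft tree, and let $G_k$ be their union. Then $S_k\le C^k\sqrt{L|G_k|}$.

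Proof. Take any family of children of one node. None of their intervals contains another. Select disjoint ones greedily, longest first. Each remaining interval meets a selected $J$ which is at least as long, and therefore contains an end of $J$. The grid intervals through a given point, of length at most $|J|$, have total length at most $2K^3|J|$. Consequently:

(6.6) The total length of the family is at most $C$ times the size of its union.

For a node $u$ at depth at most $k$, let $G(u)$ be the union of the intervals of its descendants at depth $k$. At depth $k$, this means $G(u)=J_u$. At the root, read $|J_u|$ as $L$.

For a child $v$ of $u$, let $\alpha_v=|G(v)|/|J_v|$. By (5.2b), $G(v)\subset G(u)\cap J_v^*$, where $J_v^*$ is the set of points within $\Lambda|J_v|$ of $J_v$. By the Vitali covering lemma, the union of the $J_v^*$ with $\alpha_v>\alpha$ has size at most $C|G(u)|/\alpha$. Also, all the $J_v$ lie in one interval of length $C|J_u|$. By (6.6),

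$$\sum_{\alpha_v>\alpha}|J_v|\le C\min\{|J_u|,\ |G(u)|/\alpha\}.$$

Integrate over $\alpha>0$ against $d\alpha/(2\sqrt\alpha)$:

$$\sum_v\sqrt{|J_v||G(v)|}\le2C\sqrt{|J_u||G(u)|}.$$

Iterate this from the root down to depth $k$. □

### The proof of (5.6)

Choose $\ell\ge4/\eta$; this is legitimate because $\eta$ does not depend on $\ell$. The set $G_k$ lies in a fixed interval of length $CL$. If $t\in G_k$, two things happen.

First, apply (6.1) with $i=1,1+M,1+2M,\dots$, and use (4.3). When the origin is moved into the $t$th unit, $\omega$ has $N_{\eta/2}\ge\lfloor(k-1)/M\rfloor$. By stationarity, the probability $\pi_k$ of this event does not depend on $t$. By (2.3c), $\pi_k$ tends to 0 faster than any geometric sequence.

Second, $p_1$ is a convex combination of the averages of $f_0$ over the level sets of $\chi_1$. So there is an interval $Y$ of at least $n_1/\ell$ units, within distance $\Lambda|Y|$ of $t$, whose word $y$ has $d(y,Q)>\delta-1/\ell\ge\delta/2$. Let $\beta(n_1)$ be the probability that such a $Y$ exists. Pattern counts on $Y$ are sums or differences of ergodic sums of length $O(|Y|)$, started at the $t$th unit. So $\beta(n_1)\to0$, by the ergodic theorem.

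Since $|W_u|\le C|J_u|$, (5.4), (6.5) and Jensen's inequality bound the mass of the patch by

$$\frac CL\sum_{k\ge1}\delta^{-k}E_\nu S_k\le\sum_{k\ge1}C_1^{\,k}\sqrt{\min\{\pi_k,\beta(n_1)\}},$$

where $C_1$ depends only on $\delta$. This bound is free of $L$, and tends to 0 by dominated convergence. Theorem (2.3) is proved. □

## 7. Hard cuts, and the remaining proofs

Now use the hard tree. The exponent at a given tolerance must not shrink as $\delta\to0$. So the large steps on a branch need a bound which does not involve $\delta$.

(7.1) **Lemma.** Let $0<\eta\le1/4$. Let $R$ be the length of the longest interval $I\subset J_1$ with $\|\bar f_0(I)-p_0\|>\eta$, or 0 if there is none. On any branch starting with $J_1$,

$$\sum_{j:\ d_j>3\eta}s_j\le R/\eta^4 .$$

Proof. Let $I_j=J_1\cap\dots\cap J_j$. On $I_j$, the profile $f_{j-1}$ equals $f_0$. On the rest of $J_j$, it takes values among $p_1,\dots,p_{j-1}$. As long as $|I_j|>R$, induction gives $p_j\in B(p_0,\eta)$, and so $d_j\le2\eta$.

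From the first $j$ with $|I_j|\le R$ onward, we claim there is a ball $B$ of radius $\eta$ with

$$(7.2)\qquad p_{j-1}\in B\qquad\text{and}\qquad\sum_{t\in J_j}\operatorname{dist}(f_{j-1}(t),B)^2\le R .$$

At the first such $j$, take $B=B(p_0,\eta)$. Given (7.2) at $j$, let $B'$ minimize the sum over all balls of radius $\eta$. Differentiating with respect to the centre shows that the points $f_{j-1}(t)$, $t\in J_j$, have the same mean as their projections on $B'$. So $p_j\in B'$. Since $f_j=f_{j-1}$ on $J_j$ and $f_j=p_j$ elsewhere, (7.2) holds at $j+1$ with $B'$.

If $d_j>3\eta$, then $\operatorname{dist}(p_j,B)>\eta$, and Jensen's inequality gives $s_j\le R/\eta^2$. Use this for the first such $j$. By (5.2a), the later ones have total length at most $2s_j/(9\eta^2)$. Finally, $1+2/(9\eta^2)\le1/\eta^2$. □

### The proof of (2.4)

Let $\eta_r=2^{-r}$ for $r\ge2$. Let $a_r,b_r$ be the constants in (2.4c) for $h=\eta_r/2$. In a given stretch of $n$ letters of $\omega$, let $R_r$ be the length of the longest subword $y$ with $d(y,Q)>\eta_r/2$, or 0 if there is none. Adding over subwords,

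$$E_\nu\,e^{b_rR_r/2}\le1+n\sum_{j\ge1}a_re^{-b_rj/2}\le B_r\,n,$$

with $B_r\ge1$ free of $n$. Choose $\lambda_r>0$ with $\sum\lambda_r\le\epsilon/2$ and $\sum\lambda_r\log B_r\le1$. Put $c_r=\lambda_rb_r\eta_r^4/2$. These numbers do not depend on $\delta$. Give the child cut along $J$ the factor

$$(7.3)\qquad\exp\Big\{\ell|J|\sum_{r:\ \eta_r\ge\delta}c_r\,1\{\|p'-p\|>3\eta_r\}\Big\}.$$

We check (5.6); now $C$ may depend on anything except $n$, $n_1$ and $L$. Fix $J_1$, covering $n=\ell s_1$ letters. By (5.2), branches through $J_1$ have depth at most $C\log n$, with at most $Cn^2$ choices at each step. So they contain at most $\exp(C\log^2n)$ nodes, each with $|W_u|\le Cn$.

If $\eta_r\ge\delta$, then $1/\ell\le\eta_r/2$. By (7.1) and (4.3), each of these nodes has weight at most

$$\prod_{r:\ \eta_r\ge\delta}e^{\lambda_rb_rR_r/2}.$$

By (2.4c) and (4.3), the chance that $J_1$ is eligible is at most $Ce^{-n/C}$. By Hölder's inequality, the expectation of the displayed product over that event is at most $en\,(Ce^{-n/C})^{\epsilon/2}$. There are at most $3L+1$ intervals $J_1$ of each length. So the mass of the patch is at most

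$$(7.4)\qquad\sum_{n\ge n_1}\exp(C\log^2n-n/C),$$

which proves (5.6).

Given $h$, choose $r$ with $3\eta_r\le h/2$, and $m_0$ with $\delta_{m_0}\le\min\{\eta_r,h/10\}$. Take $\mathcal B=\{Q:d(x,Q)>h\}$. By (5.5a), for $m\ge m_0$ every witness has $\|p'-p\|>h/2$. So its factor is at least $e^{c_r|x|}$. Lemma (5.7) gives the exponential bound for long words, and the short ones are absorbed in the constant. □

### The proof of (2.6)

Let $D(p,q)=\sum_{a\in A}2p_a\log(p_a/q_a)$. This is the relative entropy between the single-letter distributions recorded in $p$ and $q$. Multiply the factor (7.3) by

$$\exp\{(1-\epsilon)\,\ell|J|\,D(p',p)\}.$$

Fix a branch of depth $k$. The ends of its intervals divide $J_1$ into at most $2k$ pieces $Y$. Replacing $f_0$ by its average on each piece changes none of the centres. Relative entropy obeys the identity

$$\sum_{t\in J}D(f(t),q)=\sum_{t\in J}D(f(t),\bar f(J))+|J|\,D(\bar f(J),q).$$

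Telescoping as in (5.2a), we get

$$\sum_{j=1}^ks_jD(p_j,p_{j-1})\le\sum_Y|Y|\,D(\bar f_0(Y),p_0).$$

Thus the weights increase by at most $e^{(1-\epsilon)Z}$. Here $Z$ is the maximum of $\sum|y|D(T(y),T(Q))$, over divisions of the $n$ letters into at most $C\log n$ words $y$.

Given $Q$, the words in a fixed division are independent. A word $y$ has at most $(n+1)^{|A|}$ possible vectors of letter counts, and each has probability at most $e^{-|y|D(T(y),T(Q))}$. Adding over divisions, $E_\nu e^Z\le\exp(C\log^2n)$. Use Hölder's inequality with weights $1-\epsilon$, $\lambda_r$ and $\epsilon/2$. The bound (7.4) survives, and so does exponential consistency.

Now take $\mathcal B=\mathcal B(x,h)$, on which $d(x,Q)\ge h/2$. For small $\delta$, (5.5a) shows that every witness moves some letter probability by at least $h-10\delta$. Pooling the other letters gives $D(p',p)\ge g(h-10\delta)$. So (5.7) applies with

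$$F=\exp\{|x|(1-\epsilon)\,g(h-10\delta_{m_0})\}.$$

Here $m_0$ is arbitrarily large, $g$ is continuous, and $g<1$. Running the argument with $\epsilon/2$ in place of $\epsilon$ gives the stated bound.

For the last assertion, let $\mu\ge c\nu$ and $\gamma>0$. Choose $p,q\in(0,1)$ with $|p-q|>h$ and binary relative entropy less than $g(h)+\gamma$. Let $j=\lfloor np\rfloor$. Among the words with $j$ ones and $n-j$ zeros, some $x$ has $\mu(x)\le1/\binom nj$. Integrate the likelihood against $c\nu$, over a small neighborhood of the coin with bias $q$. Stirling's formula gives $\mu(\mathcal B(x,h)\mid x)\ge e^{-n(g(h)+2\gamma)}$ for large $n$. □

### The proof of (2.5)

Each condition c) can be checked on countably many values of $h$ and $\lambda$. A uniformly consistent prior satisfies (2.3c), so almost all its laws do. For an exponentially consistent prior, apply Fubini's theorem to $\sum_ne^{bn/2}Q\{d(\omega_{[1,n]},Q)>h\}$. In both cases, the set of qualifying laws has probability 1, and this passes to total variation limits.

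Conversely, suppose $\nu$-almost all laws qualify. Each of the countably many requirements asks that a measurable function of $Q$ be finite. For (2.3c), the function is the exponential moment. For (2.4c), it is the least integer $j$ such that the bound holds with $a=j$ and $b=1/j$. There is a set of $\nu$-probability at least $1-\epsilon$ on which each of these functions is bounded. Condition $\nu$ on that set, and complete the result. □

## 8. Some facts about the two conditions

(8.1) **Remark.** Suppose that, for every $h$, $P_\nu\{d(\omega_{[1,n]},Q)>h\}$ tends to 0 faster than any power of $n$. Then (2.3c) holds.

Proof. Let $R$ be the length of the longest interval $I\ni0$ with $d(\omega_I,Q)>h/2$, or 0 if there is none. Then $R$ has all moments. In an $h$-jump, the smaller interval has length at most $R$. By (4.2), $N_h\le1+h^{-1}\log(1+R)$. □

(8.2) **Remark.** If $\nu(0^n1^n)\ge n^{-C}$ for infinitely many $n$, then (2.3c) fails.

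Proof. Put the change from 0 to 1 just after the origin. On the intervals $(-a,a]$, $(-a,3a]$ and $(-3a,3a]$, the frequencies of 1 are $1/2$, $3/4$ and $1/2$. So $N_{1/10}\ge\lfloor\log_3n\rfloor$ with probability at least $n^{-C}$. Take $\lambda>3^C$. □

(8.3) **Example.** Let $\nu$ be the prior on stationary Markov chains which gives the rows of the transition matrix independent Dirichlet distributions, with positive parameters. Then $\nu$ is not a component of any uniformly consistent prior. Yet it is a total variation limit of exponentially consistent priors.

Indeed, with prior probability at least $n^{-C}$, all off-diagonal entries lie between $1/(2|A|n)$ and $1/(|A|n)$. For $n\ge2$, such a chain has $Q(0^n1^n)\ge(2|A|n)^{-2}(1-1/n)^{2n}$, so (8.2) applies. On the other hand, pattern frequencies in a finite irreducible chain converge at an exponential rate (Dembo and Zeitouni, 1998, section 3.1). So (2.5) applies. It applies equally to any prior on ergodic Markov chains of finite order, or on functions of finite irreducible chains.

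(8.4) **Example.** There are laws to which no uniformly consistent prior can give positive mass.

Construction. Alternate runs of 0's and 1's. Let the run lengths be independent, equal to $j$ with chance proportional to $j^{-a}$, where $a>2$. Take the stationary version. Then $Q(0^n1^n)$ is of order $n^{2-2a}$, and (8.2) applies. □

(8.5) **Example.** Condition (2.3c) allows the law of large numbers to be arbitrarily slow.

Construction. For $m\ge3$, choose $U$ uniformly from $\{1,\dots,m\}$. Given $U$, toss independent coins, with chance $\frac12+\frac14\sin(2\pi(t+U)/m)$ of a 1 at time $t$. Call this law $Q_m$, and let $\nu$ be any prior on the $Q_m$.

Condition on $m$ and $U$. Let $R$ be the length of the longest $I\ni0$ on which $T(\omega_I)$ is more than $h/4$ from its expectation. By the bounded differences inequality, each moment of $R$ is bounded uniformly in $m$ and $U$. For some $\gamma>0$ depending only on $h$, the expectations vary by at most $h/2$ over the intervals $I\ni0$ with $1/\gamma\le|I|\le\gamma m$. The same is true over those with $|I|\ge m/\gamma$. By (4.2), $N_h\le C(1+\log(1+R))$, where $C$ depends only on $h$. So (2.3c) holds.

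However, when $m$ is much larger than $n$, the first $n$ tosses have a biased frequency with probability bounded away from 0. The tail of the prior on $m$ can decay as slowly as desired. □

(8.6) **Remark.** A completion is unlikely to matter when the original prior is right. Write $\mu=(1-\epsilon)\nu+\epsilon\rho$. Under $P_\nu$, the ratio $\rho(\omega_{[1,n]})/\nu(\omega_{[1,n]})$ is a nonnegative supermartingale with mean at most 1. So the chance that the posteriors from $\mu$ and $\nu$ ever differ by more than $\gamma$ in total variation is at most $\epsilon/((1-\epsilon)\gamma)$.

## References

N Al-Najjar & E Shmaya (2014). Learning the ergodic decomposition. arXiv:1406.6670

A Dembo & O Zeitouni (1998). Large Deviations Techniques and Applications, 2nd ed. Springer, New York

P Diaconis & D Freedman (1988). On the uniform consistency of Bayes estimates for multinomial probabilities. Technical Report 137, Statistics Department, Berkeley. Published in Ann Statist 18 (1990) 1317-27

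JL Doob (1949). Application of the theory of martingales. Colloques Internationaux du CNRS 13 23-27

D Fudenberg, G Lanzani & P Strack (2023). Pathwise concentration bounds for Bayesian beliefs. Theoretical Economics 18 1585-1622

M Hochman (2009). Upcrossing inequalities for stationary sequences and applications. Ann Probab 37 2135-49

F John & L Nirenberg (1961). On functions of bounded mean oscillation. Comm Pure Appl Math 14 415-26

S Kalikow & B Weiss (1999). Fluctuations of ergodic averages. Illinois J Math 43 480-88

K McGoff, S Mukherjee & A Nobel (2019). Gibbs posterior convergence and the thermodynamic formalism. arXiv:1901.08641

G Pisier (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980-81, exposé 5. École Polytechnique

FM von Rohrscheidt (2017). Bayesian inference for stationary data on finite state spaces. arXiv:1710.01552

JL Rubio de Francia (1984). Factorization theory and $A_p$ weights. Amer J Math 106 533-47

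CR Shalizi (2009). Dynamics of Bayesian updating with dependent data and misspecified models. Electron J Statist 3 1039-74
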